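# Picking the Best Expert from a Sequence: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bergman and Rivest's algorithm **FindExpert** uses $t$ trials to search a sequence of experts whose error rates are unknown. Their main theorem says that it does nearly as well as picking the best of $t/\ln^2 t$ experts whose rates are known.

We give a short, complete proof for the same algorithm, with the same parameters and the same confidence $1-1/t$. The proof follows the one estimate that the algorithm stores. With high probability this estimate only decreases, and that fact controls both the cost of the search and the quality of its result.

## 1 Introduction

Imagine interviewing weather forecasters one after another, with a fixed total number of questions to ask. You remember your favorite so far and her error score. Each newcomer takes a short quiz. A newcomer who beats the remembered score by a margin becomes your favorite, and takes a long exam to set the new score. This is the algorithm **FindExpert** of Bergman & Rivest (1995).

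Two things could go wrong. A series of unlucky replacements could leave you with a poor forecaster, or the long exams could use up your questions before you have met many candidates.

Bergman and Rivest omit their proof because of its length. Their outline argues that many experts are seen and that a statistical test nearly always retains the better of two. We have not been able to consult the related thesis (Bergman 1995), and we know of no later proof for this algorithm.

The closest short argument concerns a different algorithm, which tests all candidates equally and keeps the best score. Its analysis is Hoeffding's inequality and a union bound (the "naive" bound in Even-Dar, Mannor & Mansour (2002)). Maiti, Patil & Khan (2020) and Jin, Huang, Tang & Xiao (2021) analyze streaming algorithms that compare each newcomer with a stored score, in the latter case with a margin. We borrow standard devices from this literature: drawing all samples in advance, taking a union bound over the candidates, and reasoning about the stored score. In those algorithms, however, the score stored is the score that won, so a replacement cannot make it worse. **FindExpert** stores a fresh score, and pays for it out of its budget.

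We show that **FindExpert** needs no more probability theory than the naive algorithm does. Two observations suffice. First, comparing each exam directly with the same candidate's quiz shows that every replacement lowers the stored score. Second, an exam with $M$ questions has only $M+1$ possible scores, so there are few replacements. We never analyze the test's two kinds of error, show that a replacement is truly better, or measure how much better it is.

Section 2 states the theorem and the algorithm. Section 3 gives the proof, and section 4 comments on the formulation.

## 2 Finding a Good Coin

Model the experts as coins $c_1,c_2,\ldots$. Their error rates $r_1,r_2,\ldots$ are drawn independently from an arbitrary unknown distribution on $[0,1]$. Given the rates, all flips are independent, and a flip of $c_i$ fails with probability $r_i$. Write
$$b_j=\mathrm E[\min(r_1,\ldots,r_j)].$$
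For a budget of $t\ge2$ flips, put
$$L=\ln t,\qquad \delta=1/\sqrt L,\qquad m=\lceil L^2\rceil,\qquad M=\lceil L^3\rceil,\qquad n=\lceil t/L^2\rceil .$$

**Theorem 1 (Bergman and Rivest)** *Let $R$ be the error rate of the coin that* **FindExpert** *outputs after $t$ flips. There is an event $G$ of probability at least $1-1/t$ such that*
$$\mathrm E[R\mid G]\le b_n+O\!\left(\frac1{\sqrt{\ln t}}\right).$$
*The same bound holds for $\mathrm E[R]$. Moreover, on $G$, the rate $R$ is within $O(1/\sqrt{\ln t})$ of the lowest rate among the coins examined. The implied constants are absolute.*

The displayed bound is the original assertion, with its phrase "we expect to find" written as an expectation. We next state the one result that we cite, and then the algorithm.

### 2.1 Hoeffding's Inequality

Let $S$ be a sum of independent random variables, the $j$th of which takes values in an interval of length $a_j$. Then for $x>0$,
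$$\Pr(S-\mathrm E S\ge x)\le \exp\Big(-2x^2\Big/\sum_j a_j^2\Big).$$
This is Theorem 2 of Hoeffding (1963).

### 2.2 The Algorithm

The original test accepts a coin if it fails fewer than $(p-\epsilon/2)m$ times in $m$ flips, where $p$ is the stored estimate and $\epsilon=\sqrt{4/\ln t}$. Since $\epsilon/2=\delta$, the algorithm reads as follows in our notation.

**Algorithm 1 FindExpert**

1. Set *BestCoin* $=c_1$. *Estimate:* let $p$ be the fraction of failures in $M$ flips of $c_1$.
2. For $i=2,3,\ldots$:
   - *Test:* accept $c_i$ if its fraction of failures in $m$ flips is less than $p-\delta$.
   - If $c_i$ is accepted, set *BestCoin* $=c_i$ and *estimate:* let $p$ be the fraction of failures in $M$ further flips of $c_i$.

The algorithm stops as soon as it has used $t$ flips, and outputs *BestCoin*. We call a coin *examined* if it is $c_1$ or if its test was completed.

## 3 Proof of the Theorem

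We may assume that $t$ exceeds a suitable absolute constant. For bounded $t$ the theorem follows from $R\le1$, with $G$ the whole sample space.

Flip every coin $m+M$ times in advance. Let $X_i$ be the fraction of failures in the $m$ flips reserved for testing $c_i$. Let $Y_i$ be the fraction in the $M$ flips reserved for estimating it. Both are defined whether or not the algorithm looks at them. While *BestCoin* is $c_i$ we take $p=Y_i$, even if the budget runs out during that estimate; this does not affect the output.

Each examined coin uses at least $m$ flips, so all examined coins are among $c_1,\ldots,c_n$. Let $G$ be the event that
$$r_i\;\le\;Y_i+\delta\;\le\;X_i+2\delta\;\le\;r_i+3\delta\qquad\text{for all } i\le n. \tag{1}$$

***The event $G$ is likely.*** Fix the rates. Each of $r_i-Y_i$, $\;Y_i-X_i$ and $X_i-r_i$ has mean zero and is a sum of independent terms, one per flip, with
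$$\sum_j a_j^2\le \frac1m+\frac1M\le\frac{L+1}{L^3}.$$
By Hoeffding's inequality, each exceeds $\delta$ with probability at most
$$e^{-2L^2/(L+1)}\le e^{-2(L-1)}=e^2/t^2 .$$
So $G$ fails with probability at most $3ne^2/t^2\le1/t$. In the next three steps, assume that $G$ holds.

***The estimate only decreases.*** If $c_i$ is accepted against the estimate $p$, then by (1) and the test, the new estimate is $Y_i\le X_i+\delta<p$.

***The output is nearly the best coin examined.*** Just after $c_i$ has been dealt with, we have $p\le X_i+\delta$. If $c_i$ was rejected, this is what rejection means. Otherwise $p=Y_i$, and it is part of (1). Since $p$ only decreases, the inequality still holds at the end. Applying (1) to the output coin and to $c_i$, we get
$$R\;\le\;p+\delta\;\le\;X_i+2\delta\;\le\;r_i+3\delta\qquad\text{for every examined } c_i. \tag{2}$$

***Many coins are examined.*** The successive estimates decrease strictly and lie in $\{0,\frac1M,\frac2M,\ldots,1\}$. So there are at most $M+1$ of them, and they use at most $M(M+1)=O(L^6)$ flips. All other flips go to tests. Hence $c_1,\ldots,c_k$ are examined, where
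$$k=\left\lfloor\frac{t-M(M+1)}m\right\rfloor=n\,\big(1-O(1/L^2)\big).$$
Note that $k$ is not random, and that $1\le k\le n$.

***Taking expectations.*** By (2), on $G$ we have $R\le\min(r_1,\ldots,r_k)+3\delta$. Since rates lie in $[0,1]$ and $\Pr(G)\ge1-1/t$,
$$\mathrm E[R\mid G]\le\frac{b_k}{1-1/t}+3\delta,\qquad \mathrm E[R]\le b_k+3\delta+\frac1t .$$
By symmetry, the best of $c_1,\ldots,c_n$, with ties broken at random, lies outside the first $k$ with probability $1-k/n$. Therefore
$$b_k\le b_n+(1-k/n)=b_n+O(1/L^2).$$
Both expectations are thus at most $b_n+3/\sqrt{\ln t}+O(1/\ln^2t)$. ∎

## 4 Two Remarks on the Formulation

**The expectation is needed.** The theorem cannot mean that $R$ itself is at most $b_n+O(\delta)$ with probability $1-1/t$. Let each rate be $0$ with probability $1/n$ and $1$ otherwise. For $n\ge2$ we have $b_n=(1-1/n)^n\in[1/4,\,1/e]$. With probability $b_n$ the first $n$ coins all have rate $1$, and then $R=1$. The statement that does hold with probability $1-1/t$ is (2), and our proof gives it for every fixed sequence of rates.

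**The test flips may be reused.** The original pseudocode can also be read as estimating an accepted coin's rate from all $m+M$ of its flips. For that version, replace $Y_i$ by
$$W_i=\frac{mX_i+MY_i}{m+M}\qquad(i\ge2).$$
The bound on $\sum_j a_j^2$ still holds for $r_i-W_i$ and for $W_i-X_i=\frac M{m+M}(Y_i-X_i)$. All estimates after the first are multiples of $1/(m+M)$, so there are at most $m+M+2$ estimates, and they again use $O(L^6)$ flips. With $k$ adjusted accordingly, the rest of the proof is the same.

## 5 Conclusions

Theorem 1 follows from one tail bound and the fact that the stored estimate only decreases. A decreasing estimate preserves every comparison made earlier, which gives accuracy. It also takes each of its few possible values at most once, which leaves nearly all the flips for new coins.

We have not treated Bergman and Rivest's second algorithm, **SeqFindExpert**, whose tests vary in length, or their question of whether it provably outperforms **FindExpert**.
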